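# Rigidity Sets the Speed Limit of Interpolation in Finite-Width Nonlinear Networks with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression slows down critically when the number of parameters $P$ approaches the number of training samples $N$. We prove that this slowing down survives nonlinearity, depth and any choice of first-order optimizer. We consider Gaussian inputs of dimension $d\to\infty$, label noise with a bounded density, and networks with a fixed number of hidden units and weights bounded independently of $d$. The network may be any continuous function definable in an o-minimal structure, which allows ReLU, tanh, GELU and attention. The algorithm may multiply the data matrix by $o(d)$ arbitrary vectors in each pass. For $\alpha=P/N\ge1$, the training error after $T$ passes is at least $\alpha^{-T}e^{-o(T)}$, where $d\to\infty$ first. For Lipschitz networks this rate is attained whenever a generic interpolating solution can be approached, however slowly, at a smaller capacity. The optimal relaxation time is then exactly $-1/\ln(1-\rho)$, whatever the architecture, where $\rho=(\alpha-1)/\alpha$ is the rigidity that Li and Goldenfeld found in linear regression.

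---

Learning becomes singular when a model has just enough parameters to fit its training data. The generalization error peaks there, which is the double descent phenomenon, and training becomes slow [1–3]. Li and Goldenfeld [4] identified this interpolation threshold in linear regression as a dynamical phase transition. With $\alpha=P/N$, the relaxation time of gradient flow diverges as $|1-\alpha|^{-2}$. For $\alpha>1$ ergodicity is broken, and the response function keeps a plateau $\rho=(\alpha-1)/\alpha$, which they call the rigidity. They proposed that the transition is universal across architectures.

They have since extended their theory to random features [5], and Kim [6] has related the rigidity to the replicon eigenvalue for convex losses. These calculations concern models that are linear in the trained weights. For least squares one also knows how fast training can be: optimal Krylov methods reduce the error by a factor $\alpha$ per step [7], and there are lower bounds against general matrix–vector algorithms [8]. For nonlinear models, dynamical mean-field theory is rigorous at finite times [9], and message passing gives optimal first-order estimators [10]. Stochastic control describes the states that message passing and stable algorithms can reach [11–13]. To our knowledge, none of these results bounds the rate at which a nonlinear network can fit its data. A network that learns its own features might conceivably avoid the slow modes of the linear problem.

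In this Letter we show that it cannot, for networks of fixed width trained on Gaussian inputs with noisy labels. In the long run, a pass through the data removes at most a fraction $\rho$ of the remaining training error. We also construct an algorithm that removes this fraction near any generic solution that is reachable at a smaller capacity. Examples are treated in the End Matter, and the remaining proofs are in the Supplemental Material.

*Networks and training algorithms.*— The $N$ training samples are independent copies of $(u,x,y)$. The pair $(u,y)\in\mathbb R^r\times\mathbb R$ has a fixed law. The matrix $x\in\mathbb R^{d\times s}$, whose columns are $s$ patches or tokens, has standard Gaussian entries and is independent of $(u,y)$. We assume that the conditional density of $y$ given $u$ is at most $(2\pi D)^{-1/2}$, as it is for Gaussian label noise of variance $D$. The output and the training error are
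$$
\hat y=f_\theta(u,h),\qquad h=W^\top x\in\mathbb R^{k\times s},\qquad \varepsilon_t=\frac1N\sum_{\mu=1}^N(\hat y^\mu-y^\mu)^2 .
\tag{1}
$$
Here $W\in\mathbb R^{d\times k}$ is the input layer, and $\theta$ collects the finitely many other parameters. Both may be trained. We let $d,N\to\infty$ with $k$, $s$ and $f$ fixed and $kd/N\to\alpha$. The norm $|\cdot|$ and the dot product are those of Frobenius.

This covers the usual teacher–student setting, in which the teacher depends on finitely many directions of a Gaussian input. After whitening, these directions form $u$, and the weights acting on them are counted in $\theta$.

We assume throughout that $f$ is *tame*: it is jointly continuous in $(\theta,u,h)$ and definable in an o-minimal structure [14]. Continuous functions built from finitely many arithmetic operations, roots, maxima, exponentials, logarithms and error functions are tame [15]. They include fully connected, residual, recurrent and attention networks of any fixed size with the standard activations. Periodic activations are excluded.

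Stack the patches as the rows of $X\in\mathbb R^{sN\times d}$. The algorithm knows every $(u^\mu,y^\mu)$, but sees $X$ only through *passes*. A pass is a backward product $X^\top V$ followed by a forward product $XE$, where $V$ and $E$ have $o(d)$ columns. Any computation and any independent randomness are allowed between products. The columns of the output $W$ must lie in the span of the forward queries, which can always be arranged with one extra pass. A step of gradient descent, momentum or Adam takes one pass, with or without minibatch sampling.

*A speed limit for every tame architecture.*— Our first result assumes nothing about the loss landscape.

**Theorem 1.** *For each tame $f$ there is a constant $C$, depending only on $f$, with the following property. Fix $\alpha>0$, $T\ge1$, $R<\infty$ and $\lambda\in(0,\frac12]$, and run any algorithm with $T$ passes on the data above. With probability tending to one, either $|W|+|\theta|>R$ or*
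$$
\varepsilon_t\ \ge\ D\,\max\{1,e^{\lambda}\alpha\}^{-T}\exp\!\big[-C\lambda^{-2}\ln(1/\lambda)\big].
\tag{2}
$$

The bound does not involve $R$, so the weights may grow arbitrarily fast with $T$. For $\alpha<1$, a small $\lambda$ gives a positive floor that is independent of $T$. For $\alpha\ge1$, the choice $\lambda=\frac12[\ln(T+1)/T]^{1/3}$ gives
$$
\varepsilon_t\ \ge\ D\,(1-\rho)^{T}\exp\!\big[-C'T^{2/3}\ln^{1/3}(T+1)\big].
\tag{3}
$$

Let $\varepsilon^*(T)$ be the infimum of the errors that algorithms with $T$ passes and bounded weights reach with probability not tending to zero. Define the optimal relaxation time by $1/\tau=\limsup_{T\to\infty}T^{-1}\ln[1/\varepsilon^*(T)]$. Theorem 1 rules out exponential convergence for $\alpha\le1$. For $\alpha>1$ it gives $\tau\ge1/\ln\alpha$, which diverges at the interpolation threshold.

*Fluctuation and response as the origin of the speed limit.*— The proof begins by reducing an arbitrary algorithm to a process for a single sample. We write $F_{\ge j}=\sum_{i\ge j}F_i$, and likewise for $\eta$.

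**Proposition 1.** *Suppose that an algorithm with $T$ passes achieves $|W|+|\theta|\le R$ and $\varepsilon_t\le\varepsilon$ with probability not tending to zero. Then there are a value of $\theta$, deterministic $k\times k$ matrices $C_1,\dots,C_T\succeq0$, and random $k\times s$ matrices $F_j,\eta_j$, defined jointly with $(u,y)$, such that:*

*(i) $\eta_j$ has independent $\mathcal N(0,C_j)$ columns and is independent of $\mathcal G_j=\sigma(u,y,F_1,\eta_1,\dots,\eta_{j-1},F_j)$.*

*(ii) With $\Gamma_j=\sum_{i\ge j}C_i$,*
$$
\mathbb E\,F_{\ge j}F_{\ge j}^\top\preceq\frac{\alpha}{k}\,\Gamma_j .
\tag{4}
$$

*(iii) The sum $h=\sum_j(F_j+\eta_j)$ satisfies $\mathbb E\,(f_\theta(u,h)-y)^2\le\varepsilon$.*

In mean-field language, $\eta$ is the fluctuating cavity field and $F$ is the response of the network to the sample itself. Equation (4) says that every response comes with a fluctuation. It is a version, resolved by passes, of the variance constraints in Refs. [11–13]. What matters for the rate is a delay: $\eta_j$ can be cancelled only from pass $j+1$ onward. In linear regression, if the final residual is negligible, this forces $\Gamma_j\le\mathbb EF_{\ge j+1}^2\le\alpha\Gamma_{j+1}$.

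A nonlinear network seems to have two ways around this. First, each sample needs to cancel only the component of $\eta_j$ normal to its level set $\{f=y\}$. A change of metric of the type introduced by Tyler and Forster [17] shows that this saves at most a factor $k$, which is the factor already present in $P=kd$. Second, a sample can move to whichever part of its level set the noise favors. But a tame graph consists of boundedly many nearly flat pieces, uniformly in the metric [18]. The choice of a piece therefore carries a bounded amount of information over the whole of training. Talagrand's transport inequality [19] turns this into the subexponential factor in Eq. (3).

*Universality of the optimal relaxation time.*— For the converse, fix $\theta$ such that $f=f_\theta$ is Lipschitz in $h$, uniformly in $u$. A law $\pi$ of $(u,y,h)$ is a *generic solution* if it has two properties:

- Almost surely, $f(u,h)=y$ and $f$ is $C^2$ near $(u,h)$.
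- For each unit vector $e\in\mathbb R^k$, we have $e^\top\nabla_hf\ne0$ almost surely.

The second property says that no combination of hidden units is idle.

We call $\pi$ *reachable at capacity $\alpha_0$* if the following holds for every $\gamma>0$ when $kd/N\to\alpha_0$. Some algorithm with boundedly many passes and bounded weights outputs $W$ and points $p^\mu$ with $f(u^\mu,p^\mu)=y^\mu$. With probability tending to one, $N^{-1}\sum_\mu|h^\mu-p^\mu|^2\le\gamma$, and the empirical law of $(u^\mu,y^\mu,p^\mu)$ is within Lévy–Prokhorov distance $\gamma$ of $\pi$. No convergence rate or spectral gap is required.

**Theorem 2.** *Let $f_\theta$ be Lipschitz as above, and suppose that a generic solution is reachable at capacity $\alpha_0$. Let $\alpha>\alpha_0$ and $1<\alpha'<\alpha$. For all sufficiently large $T$, some algorithm with $T$ passes and bounded weights achieves $\varepsilon_t\le(\alpha')^{-T}$ at capacity $\alpha$, with probability tending to one. Together with Theorem 1, this gives*
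$$
\tau=\frac1{\ln\alpha}=-\frac1{\ln(1-\rho)} .
\tag{5}
$$

We verify the hypothesis in three families.

**Corollary.** *Let $s=1$ and $\mathbb Ey^2<\infty$. Equation (5) holds for every tame architecture that realizes one of the following functions for some $\theta$.*

*(a) For all $\alpha>1$: a mixture of experts $f=\sum_i\mathrm{softmax}_i(v_1\cdot u,\dots,v_k\cdot u)\,h_i$, where the $v_i$ are distinct and $u$ has a density.*

*(b) For all $\alpha>k$: any analytic Lipschitz $f(h)$ that is not constant along any direction, provided that the labels lie in a compact subset of the interior of its range.*

*(c) For all $\alpha>1+(k-1)\,\mathrm{Var}(y)/\mathbb Ey^2$: the pooling network $f=(\sum_ih_i^2)^{1/2}$, with $k\ge2$ and positive labels.*

For $k=1$, case (a) is linear regression, and case (b) covers nonlinear neurons throughout the overparameterized phase.

*Discussion.*— In linear regression the rigidity is the height of a plateau in the response function [4]. We have shown that the same number $1-N/P$ has a second meaning, which persists when features are learned. It is the largest fraction of the training error that can be removed per pass at long times. Under the hypotheses of Theorem 2 the whole function $\tau(\alpha)$ is universal, and not only its critical exponent. The architecture can still determine whether a solution is reachable, and how long the transient lasts.

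Several questions remain open. The divergence in Eq. (5) has exponent $1$, and we have not shown that plain gradient descent always has the larger exponent $2$ found in Ref. [4]. At $\alpha=1$ our bound is a stretched exponential, whereas Krylov methods for linear regression give $1/T$ [7]. We do not know whether a power-law bound holds for all tame networks. Our results also do not cover discrete labels, widths proportional to $d$, or a number of steps that grows with $d$.

---

## End Matter

Here we prove the Corollary by exhibiting reachable generic solutions at a capacity $\alpha_0$. We use Lemma 3 of the Supplemental Material. It says that one pass adds a chosen correction $\Phi^\mu$ to each $h^\mu$, together with fresh Gaussian noise of covariance $d^{-1}\sum_\mu\Phi^\mu\Phi^{\mu\top}$, up to an error that vanishes in mean square. It applies to a first correction, and to any later one that is linear in the latest noise with previously known coefficients. We denote the successive noises by $\eta_j$ and their limiting covariances by $C_j$, and we omit the sample index.

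*Mixtures of experts.*— The gradient $n=\nabla_hf$ is the softmax vector, which depends only on $u$ and is bounded away from zero. It satisfies the genericity condition because $\sum_ie_i\exp(v_i\cdot u)$ is a nonzero analytic function. By Lemma 4 we may choose coordinates in which $\nu=n/|n|$ has $\mathbb E\,\nu\nu^\top=\mathbf 1/k$.

First apply the correction $p_1=yn/|n|^2$, and then apply $\Phi_j=-\nu(\nu\cdot\eta_j)$ for $j\ge1$. After pass $j$ we have $h=p_j+\eta_j$, where $p_{j+1}=p_j+\eta_j+\Phi_j$. Every $p_j$ lies on the level set, and $\operatorname{tr}C_{j+1}=\operatorname{tr}C_j/\alpha_0$. For any $\alpha_0>1$, the points $p_j$ therefore converge in $L^2$ to a generic solution.

*Analytic networks.*— Choose an open ball whose image under $f$ contains all the labels. Draw $p$ from the uniform law on this ball, conditioned on $f(p)=y$. By Sard's theorem, the image of the uniform law has positive density almost everywhere on the image of the ball. The label law is absolutely continuous with respect to it, so $p$ has a density. The zero set of each analytic function $e\cdot\nabla f$ is null, and hence the solution is generic.

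Apply the correction $p$, and then $\Phi_j=-\eta_j$. After pass $j$ we have $h=p+\eta_j$, with $C_{j+1}=(k/\alpha_0)C_j$. The noise tends to zero for every $\alpha_0>k$.

*Pooling networks.*— We use a walk with orthogonal steps, in the spirit of Ref. [20]. Put $\alpha_0=1+(k-1)\mathrm{Var}(y)/\mathbb Ey^2$ and $b=\mathbb Ey^2/\mathbb Ey$. For a large integer $J$, let $c=b^2/[(k-1)J]$. An initialization with $W^\top W=c\mathbf 1$ gives $h=\eta_1$ and $C_1=c\mathbf 1$.

Let $q_1=0$, and let $P_j$ be the projector orthogonal to $q_j$. For $j=1$, use an independent uniform unit vector in place of $q_1$. Set
$$
q_{j+1}=q_j+P_j\eta_j,\qquad \Phi_j=(y/b)P_j\eta_j-\eta_j .
$$
Then $h=(y/b)q_j+\eta_j$ after pass $j$. If $C_j=c\mathbf 1$, rotation invariance gives
$$
\mathbb E\,\Phi_j\Phi_j^\top=\frac ck\big[1+(k-1)\mathbb E(1-y/b)^2\big]\mathbf 1=\frac{c\alpha_0}{k}\mathbf 1,
$$
so $C_{j+1}=c\mathbf 1$ as well. The variable $|q_{J+1}|^2/c$ is chi-squared with $(k-1)J$ degrees of freedom, so $|q_{J+1}|\to b$ as $J\to\infty$. Hence $h$ approaches $p=yq_{J+1}/|q_{J+1}|$ in $L^2$. This point lies on the level set, and its normal is uniform on the sphere, so the solution is generic. ∎

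---

## Supplemental Material

We write $\mathbf 1$ for an identity matrix, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

### I. The Effective Single-Sample Process

This section proves Proposition 1. The number of passes $T$ is fixed.

#### A. Gaussian conditioning

By orthogonalizing and adding unused queries, we may assume that pass $j$ computes $X^\top V_j$ and then $XE_j$. Each block has $b=o(d)$ columns, and both $[V_1,\dots,V_T]$ and $E=[E_1,\dots,E_T]$ have orthonormal columns. Let $\Pi_j$ and $Q_j$ be the projectors onto the first $j$ backward and forward blocks, respectively.

Given the answers so far, the part of $X$ orthogonal to the earlier queries on both sides is still standard Gaussian [16]. Filling in the missing components with independent Gaussians, we obtain
$$
(\mathbf 1-Q_{j-1})X^\top V_j=(\mathbf 1-Q_{j-1})\Xi_j,\qquad(\mathbf 1-\Pi_j)XE_j=(\mathbf 1-\Pi_j)Z_j .
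\tag{S1}
$$
Each of $\Xi_1,Z_1,\Xi_2,Z_2,\dots$ is a standard Gaussian matrix, independent of everything that precedes it. Thus
$$
XE_j=U_j+Z_j-\Pi_jZ_j,\qquad U_j=\Pi_jXE_j .
\tag{S2}
$$
The matrix $U_j$ is determined before $Z_j$, and $\|\Pi_jZ_j\|_{\rm op}=O_{\mathbb P}(\sqrt b)$.

Let $U=[U_1,\dots,U_T]$ and $\Xi=[\Xi_1,\dots,\Xi_T]$. The block $V_l^\top U_j$ equals $\Xi_l^\top E_j$ for $l\le j$ and vanishes for $l>j$. In the latter case $\Xi_l$ is independent of $E_j$, so $\Xi_l^\top E_j$ is a standard Gaussian $b\times b$ matrix. Therefore
$$
\|U\|_{\rm op}\le\|\Xi^\top E\|_{\rm op}+O_{\mathbb P}(\sqrt b)\le(1+o_{\mathbb P}(1))\sqrt d .
\tag{S3}
$$

#### B. The thermodynamic limit

Consider coefficients $c_j\in\mathbb R^{b\times k}$ with $\sum_j|c_j|^2\le R^2$. Let $F_j^\mu$ and $\eta_j^\mu$ be the transposes of the $s$ rows of $U_jc_j$ and $Z_jc_j$ that belong to sample $\mu$. Put $C_j=c_j^\top c_j$. Then
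$$
\frac1N\sum_\mu F^\mu_{\ge j}F^{\mu\top}_{\ge j}\preceq\frac{\|U\|_{\rm op}^2}{N}\sum_{i\ge j}C_i .
\tag{S4}
$$

Let $\omega_j^\mu=(u^\mu,y^\mu,F_1^\mu,\eta_1^\mu,\dots,F_j^\mu)$, and let $\psi$ be bounded and Lipschitz. We claim that
$$
\sup_c\Big|\frac1N\sum_\mu\Big[\psi(\omega_j^\mu,\eta_j^\mu)-\int\psi(\omega_j^\mu,\eta)\,\mathcal N(0,C_j)^{\otimes s}(d\eta)\Big]\Big|\to0
\tag{S5}
$$
in probability. For fixed $c$, the summands are bounded, centered and independent given everything before $Z_j$. By Hoeffding's inequality, any fixed deviation has probability exponentially small in $N$. With probability tending to one, $\|U\|_{\rm op}$ and all $\|Z_i\|_{\rm op}$ are $O(\sqrt N)$, and then the average is $O(1)$-Lipschitz in $c$. A net of fixed mesh in the space of coefficients has $e^{O(Tbk)}=e^{o(N)}$ points. A union bound proves Eq. (S5).

Because Eq. (S5) is uniform, we may choose $c$ so that $W=\sum_jE_jc_j$. By Eq. (S2), $h^\mu-\sum_j(F_j^\mu+\eta_j^\mu)$ then tends to zero in empirical mean square.

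Along a subsequence of $d$, choose one outcome for each $d$ on which $|W|+|\theta|\le R$ and $\varepsilon_t\le\varepsilon$. By a diagonal argument we can require that all the errors above tend to zero, for a countable determining family of functions $\psi$. We can also require that the empirical law of $(u,y)$ converges to the true law. The $F_j^\mu$ and $\eta_j^\mu$ have bounded empirical second moments. Along a further subsequence, the joint empirical law therefore converges weakly, and $\theta$ and the $C_j$ converge.

In the limit, Eq. (S5) gives (i). Equations (S3) and (S4) give (ii) by Fatou's lemma. Continuity of $f$ and Fatou's lemma give (iii). ∎

### II. Geometry of Tame Networks

We use two published facts about o-minimal structures.

*Cell decomposition* [14]. The domain of a definable function can be partitioned into finitely many $C^1$ cells, on each of which the function is $C^1$. The fibers of a cell over its leading coordinates are again $C^1$ cells.

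*Quasi-convex decomposition* [18]. There is a constant $K=K(n)\ge1$ such that every definable set in $\mathbb R^n\times\mathbb R^p$ is a finite union of definable sets with the following property. For each parameter in $\mathbb R^p$, any two points $z,\tilde z$ in the fiber of one of these sets are joined, inside that fiber, by a path of length at most $K|z-\tilde z|$.

Apply the first fact to $f$, with the coordinates ordered as $(\theta,u,h)$. Let $n\in\mathbb R^{k\times s}$ be the gradient of $f_\theta(u,\cdot)$ along the cell that contains $h$. It is definable and exists everywhere, including at kinks. Along any path inside a cell, $df=n\cdot dh$. For a $k\times k$ matrix $A\succ0$, define the unit vector
$$
a=(a',a'')=\frac{(A^{-1/2}n,\,-1)}{\sqrt{1+|A^{-1/2}n|^2}} .
$$
It is normal to the graph $\{(A^{1/2}h,f_\theta(u,h))\}$ over that cell.

**Lemma 1 (nearly flat pieces).** *For every $\theta$, $A\succ0$ and $\lambda\in(0,1)$, there are a measurable map $I(u,h)\in\{1,\dots,m\}$ and unit vectors $\nu_i=(\nu_i',\nu_i'')$ with the following properties. First, $m\le C\lambda^{-ks-1}$, where $C$ depends only on $f$. Second, $|\nu_I-a|\le\lambda$. Third, if $I(u,h)=I(u,\tilde h)=i$, then*
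$$
|\nu_i'\cdot A^{1/2}\Delta h+\nu_i''\Delta f|\le\lambda\big(|A^{1/2}\Delta h|+|\Delta f|\big),
\tag{S6}
$$
*where $\Delta h=h-\tilde h$ and $\Delta f=f_\theta(u,h)-f_\theta(u,\tilde h)$.*

*Proof.* For each cell, consider the points of the graph over it at which $|a-\nu|\le\lambda/K$. These sets form a single definable family with parameters $(\theta,u,A^{1/2},\nu,\lambda)$. Its quasi-convex decomposition has a number of pieces that depends only on $f$.

Two points $z,\tilde z$ of a piece are joined by a path of length at most $K|z-\tilde z|$, whose tangent is almost everywhere orthogonal to $a$. Integrating along the path gives $|\nu\cdot(z-\tilde z)|\le\lambda|z-\tilde z|$. Now let $\nu$ range over a $\lambda/K$-net of the unit sphere, and let $I$ be the first piece that contains the point. ∎

**Lemma 2 (choice of metric).** *For any law of $n$, any $\lambda\in(0,1)$ and any $\delta>0$, there is $A\succ0$ such that*
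$$
\mathbb E\,a'a'^\top=\frac{1-\lambda}{k}(\mathbf 1-\delta A^{-1}),\qquad\mathbb E\,(a'')^2\ge\lambda .
\tag{S7}
$$

*Proof.* Consider the continuous map
$$
A\mapsto\delta\mathbf 1+\frac{k}{1-\lambda}\,\mathbb E\,\frac{nn^\top}{1+|A^{-1/2}n|^2}.
$$
If $A\preceq L\mathbf 1$, the expectation has norm at most $\mathbb E\min\{|n|^2,L\}=o(L)$. For large $L$ the map therefore preserves $\{\delta\mathbf 1\preceq A\preceq L\mathbf 1\}$, and Brouwer's theorem gives a fixed point. Conjugating the fixed-point equation by $A^{-1/2}$ gives the first claim. Taking the trace gives the second. ∎

### III. Proof of the Speed Limit

Take the process of Proposition 1, with $\varepsilon>0$, and let $\mathsf r=f_\theta(u,h)-y$ be its residual. In this section all constants depend only on $f$. We assume that $\lambda$ is below a small constant depending on $k$ and $s$.

Choose $\delta>0$ with $\delta\operatorname{tr}\Gamma_1\le\varepsilon$. Apply Lemma 2 to the law of $n$ at $(u,h)$, and then apply Lemma 1. From now on we work in the coordinates $A^{1/2}h$ and keep the same letters. Properties (i) and (ii) are unchanged. Define
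$$
g_j^2=\frac1k\operatorname{tr}\Gamma_j,\qquad\sigma_{ij}^2=\operatorname{tr}(\nu_i'^\top\Gamma_j\nu_i').
$$
The sequence $g_j$ is nonincreasing, and $g_{T+1}=0$. By (i) and (ii),
$$
\|\eta_{\ge j}\|=\sqrt{ks}\,g_j,\qquad\|F_{\ge j}\|\le\sqrt\alpha\,g_j .
\tag{S8}
$$
Equation (S7) gives $\mathbb E\operatorname{tr}(a'^\top\Gamma_ja')\ge(1-\lambda)(g_j^2-\varepsilon)$. Since $|\nu_I'-a'|\le\lambda$ and $\|\Gamma_j\|_{\rm op}\le kg_j^2$, we get
$$
\|\sigma_{Ij}\|\ge(1-\lambda-\lambda\sqrt k)\,g_j-\sqrt\varepsilon,\qquad\sigma_{ij}\le\sqrt k\,g_j .
\tag{S9}
$$

#### A. The cost of one pass

Let $\mathcal H_j=\mathcal G_j\vee\sigma(I)$, and define the seminorm $[Y]_j=\|Y-\mathbb E(Y|\mathcal H_j)\|$. Two copies of the process that are conditionally independent given $\mathcal H_j$ share $u$, $y$ and $I$. Applying Eq. (S6) to them gives
$$
[\nu_I'\cdot h]_j\le\lambda[h]_j+2\sqrt\varepsilon .
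$$
The variable $h-\eta_{\ge j}-F_{\ge j+1}$ is $\mathcal G_j$-measurable. With Eq. (S8), this yields
$$
[\nu_I'\cdot\eta_{\ge j}]_j\le B\,g_{j+1}+\lambda\sqrt{ks}\,g_j+2\sqrt\varepsilon,\qquad B=(1+\lambda)\sqrt\alpha .
\tag{S10}
$$

We next bound the left side from below. Write $\eta_l=C_l^{1/2}\zeta_l$, where the columns of $\zeta_l$ are standard Gaussian on the range of $C_l$. Let $\iota_l$ be the mutual information between $I$ and $\zeta_l$ given $\mathcal G_l$. The conditional entropies of $I$ telescope, so
$$
\sum_l\iota_l\le\ln m .
\tag{S11}
$$

By (i), $\iota_l$ is the mean relative entropy of the law of $\zeta_l$ given $\mathcal H_l$, with respect to the standard Gaussian. Talagrand's inequality [19] states that a law of relative entropy $H$ is carried to the standard Gaussian by the increasing triangular map, at mean square cost at most $2H$. Applying this map conditionally gives variables $\tilde\zeta_l$ with $\|\zeta_l-\tilde\zeta_l\|^2\le2\iota_l$. Each $\tilde\zeta_l$ is standard Gaussian, independent of $\mathcal H_l$, and measurable with respect to $\mathcal H_l\vee\sigma(\zeta_l)$.

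Given $\mathcal H_j$, the $\tilde\zeta_l$ with $l\ge j$ are thus independent standard Gaussians. Hence
$$
[\nu_I'\cdot\eta_{\ge j}]_j\ge\|\sigma_{Ij}\|-\sum_{l\ge j}\sqrt{2\iota_l\operatorname{tr}C_l}.
$$
Put $G_j=\sum_{l\ge j}\iota_lg_l$. We have $\operatorname{tr}C_l\le2kg_l(g_l-g_{l+1})$. By Cauchy–Schwarz, the last sum is at most $2\sqrt{kG_jg_j}\le\lambda g_j+kG_j/\lambda$. Combining this with Eqs. (S9) and (S10), we obtain
$$
(1-K_0\lambda)\,g_j\le B\,g_{j+1}+\frac{kG_j}{\lambda}+3\sqrt\varepsilon,\qquad K_0=2+\sqrt k+\sqrt{ks}.
\tag{S12}
$$

#### B. Passes that reveal much information

Equation (S12) is not useful when $\iota_j$ is large. For such passes we use the cruder bound
$$
g_j\le Cm\,(B\,g_{j+1}+\sqrt\varepsilon),
\tag{S13}
$$
which holds for every $j$. To prove it, we may assume that $g_j>8\sqrt\varepsilon$. Equation (S9) then gives $\|\sigma_{Ij}\|\ge3g_j/4$, and hence $\mathbb P(\sigma_{Ij}\ge g_j/2)\ge1/(4k)$.

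Fix a piece $i$ with $\sigma_{ij}\ge g_j/2$. Decompose $\eta_{\ge j}=\xi v+\eta'$, where $v=\Gamma_j\nu_i'/\sigma_{ij}$ and $\xi$ is a standard normal variable independent of $(\mathcal G_j,\eta')$. Note that $\nu_i'\cdot v=\sigma_{ij}$ and $|v|\le\sqrt k\,g_j$.

Condition on $(\mathcal G_j,\eta')$. Suppose that two values of $\xi$ are both compatible with the event
$$
\{I=i,\ |F_{\ge j+1}|\le t,\ |\mathsf r|\le t\}.
$$
Then $|\Delta h-v\Delta\xi|\le2t$ and $|\Delta f|\le2t$. Equation (S6) gives $|\Delta\xi|(\sigma_{ij}-\lambda|v|)\le8t$. The compatible values thus lie in an interval of length $32t/g_j$, and the event has probability at most $32t/g_j$.

Take $t^2=8k(\alpha g_{j+1}^2+\varepsilon)$. By Chebyshev's inequality, the probability that $|F_{\ge j+1}|>t$ or $|\mathsf r|>t$ is at most $1/(8k)$. Summing over the pieces gives $1/(8k)\le32mt/g_j$, which proves Eq. (S13).

#### C. Label noise fixes the initial scale

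By Eq. (S7), $(a'')^2\ge\lambda/2$ with probability at least $\lambda/2$. On this event $|\nu_I''|\ge\sqrt\lambda/2$.

Fix $u$ and a piece $i$ with $|\nu_i''|\ge\sqrt\lambda/2$. By Eq. (S6), the labels compatible with $\{I=i,\ |h|+|\mathsf r|\le t\}$ lie in an interval of length $Ct/\sqrt\lambda$. The bound on the label density shows that this event has probability at most $Ct/\sqrt{\lambda D}$.

Take $t=2(\|h\|+\sqrt\varepsilon)/\sqrt\lambda$, so that $\mathbb P(|h|+|\mathsf r|>t)\le\lambda/4$. Summing over the pieces gives $\lambda/4\le Cmt/\sqrt{\lambda D}$. With Eq. (S8), this becomes
$$
\sqrt D\le Cm\lambda^{-2}\big[(1+\sqrt\alpha)\,g_1+\sqrt\varepsilon\big].
\tag{S14}
$$

#### D. Iteration

Define
$$
Y_j=\max\Big\{g_j,\ \frac{kG_j}{\lambda^2}+\frac{3\sqrt\varepsilon}{\lambda}\Big\},\qquad\beta=\max\big\{1,\ e^{2K_0\lambda}(B+\lambda)\big\}.
$$
Then $Y_{T+1}=3\sqrt\varepsilon/\lambda$. Since $G_j=G_{j+1}+\iota_jg_j$,
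$$
Y_j\le(1+k\iota_j/\lambda^2)\max\{g_j,Y_{j+1}\}.
\tag{S15}
$$
We bound $g_j$ in three cases.

1. If $j=T$, Eq. (S13) gives $g_T\le Cm\,Y_{T+1}$.
2. If $j<T$ and $\iota_j>\lambda/(4k)$, Eq. (S13) gives $g_j\le Cm\,\beta\,Y_{j+1}$. By Eq. (S11), there are at most $4k\lambda^{-1}\ln m$ such passes.
3. Otherwise $x_j=K_0\lambda+k\iota_j/\lambda\le\frac12$, and Eq. (S12) gives $(1-x_j)g_j\le(B+\lambda)Y_{j+1}$. Since $(1-x_j)^{-1}\le e^{2x_j}$, we get $g_j\le\beta e^{2k\iota_j/\lambda}Y_{j+1}$.

Insert these bounds in Eq. (S15), multiply over $j$, and use Eq. (S11):
$$
g_1\le\frac{3\sqrt\varepsilon}{\lambda}\,\beta^{T-1}\,e^{3k\lambda^{-2}\ln m}\,(Cm)^{1+4k\lambda^{-1}\ln m}.
$$
We have $\ln m\le C\ln(1/\lambda)$ and $1+\sqrt\alpha\le2\beta$. Equation (S14) therefore gives
$$
D\le\varepsilon\,\beta^{2T}\exp\big[C\lambda^{-2}\ln(1/\lambda)\big].
$$

If $\alpha<1/16$, then $\beta=1$. Otherwise $B+\lambda\le(1+5\lambda)\sqrt\alpha$. In both cases $\beta^2\le\max\{1,e^{K_1\lambda}\alpha\}$ for a constant $K_1$. Replace $\lambda$ by $\lambda/K_1$, with $K_1$ large enough to meet our smallness assumption for all $\lambda\le\frac12$.

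Every $\varepsilon$ to which Proposition 1 applies thus obeys the bound in Eq. (2). An error below half of that bound, with $|W|+|\theta|\le R$, must then have probability tending to zero. Enlarging $C$ proves Theorem 1. ∎

### IV. Attaining the Speed Limit

#### A. Steering the hidden units

The following step is of the kind used in incremental message passing [11]. We stack corrections $\Phi^\mu\in\mathbb R^{k\times s}$ into a matrix $\Phi\in\mathbb R^{sN\times k}$, so that $\Phi^\top\Phi=\sum_\mu\Phi^\mu\Phi^{\mu\top}$. We may treat disjoint blocks of columns of $X$ as independent matrices and query them in the same pass. The algorithm simply discards the coordinates of a backward product that lie outside the intended block.

**Lemma 3 (steering).** *Let $X'$ be a block of $d'\asymp d$ columns on which $o(d)$ queries have been made. Let $\Phi$ be known, with $|\Phi|=O_{\mathbb P}(\sqrt N)$, and suppose that its projection onto the earlier backward queries of this block is $o_{\mathbb P}(\sqrt N)$. Then one pass produces a weight increment $\Delta W$, with $|\Delta W|^2\le|\Phi|^2/d'$, such that*
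$$
X'\Delta W=\Phi+Z\,(\Phi^\top\Phi/d')^{1/2}+o_{\mathbb P}(\sqrt N).
$$
*The matrix $Z$ is standard Gaussian and independent of all that precedes the forward product. It is known to the algorithm afterward.*

*Proof.* Remove the small projection from $\Phi$, and write the remainder in polar form $VS$. Here $S\succeq0$, and $V$ has $k$ orthonormal columns orthogonal to the earlier backward queries.

Query $X'^\top V$ and project out the earlier forward queries. By Eq. (S1), the result is a standard Gaussian matrix in $d'-o(d)$ dimensions. Its polar form is $ES'$, where $E$ is a uniformly random orthonormal frame and $S'=\sqrt{d'}(\mathbf 1+o_{\mathbb P}(1))$.

Now query $X'E$. Its component along $V$ is $VS'$. Its component along the earlier backward queries is $o_{\mathbb P}(\sqrt N)$, because there are $o(d)$ of them, $\|X'\|_{\rm op}=O_{\mathbb P}(\sqrt N)$, and $E$ is uniform given the past. The remaining component is fresh Gaussian. The algorithm completes it to $Z$ with its own Gaussian variables, which changes it by $o_{\mathbb P}(\sqrt N)$. Hence $X'E=\sqrt{d'}\,V+Z+o_{\mathbb P}(\sqrt N)$. Take $\Delta W=ES/\sqrt{d'}$. ∎

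The projection hypothesis is automatic on an unused block. It also holds if each $\Phi^\mu$ is linear in the latest noise of sample $\mu$, with bounded coefficients that were known before this noise. Indeed, all earlier backward queries were chosen before that noise, so the projection has conditional mean square $o(N)$. By truncation, coefficients whose squares are uniformly integrable over the samples suffice.

#### B. Isotropic coordinates

The next lemma is Tyler's construction [17], with matrix-valued gradients.

**Lemma 4.** *Let $n\in\mathbb R^{k\times s}$ be random, with $\mathbb P(e^\top n=0)=0$ for each unit vector $e$. Then there is $S\succ0$ such that $\nu=S^{1/2}n/|S^{1/2}n|$ satisfies $\mathbb E\,\nu\nu^\top=\mathbf 1/k$.*

*Proof.* Minimize $\mathbb E\ln[\operatorname{tr}(n^\top Sn)/|n|^2]$ over $S\succ0$ with $\det S=1$. By compactness of the sphere, there is $t\in(0,1)$ such that $\mathbb P(|e^\top n|\le t|n|)\le1/(2k)$ for all unit $e$. If the largest eigenvalue of $S$ is $\Lambda$, the smallest is at least $\Lambda^{1-k}$. The objective is therefore at least $\frac12\ln\Lambda+2\ln t$, so a minimizer exists. It satisfies $\mathbb E[nn^\top/\operatorname{tr}(n^\top Sn)]=S^{-1}/k$, which is the claim. ∎

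#### C. Proof of Theorem 2

Apply Lemma 4 to $\nabla_hf$ under $\pi$, and pass to the coordinates $S^{-1/2}h$. This only reparametrizes $W$. The unit normal $\nu=\nabla_hf/|\nabla_hf|$ now has $\mathbb E_\pi\nu\nu^\top=\mathbf 1/k$.

Fix a small $\gamma<1-\alpha_0/\alpha$. Below, $C$ depends only on $k$ and $s$, while $K$, $K'$ and $K''$ may also depend on $f$, $\pi$, $\alpha$ and $\gamma$. Divide the columns of $X$ into a main block of size $\lfloor(1-\gamma)d\rfloor$ and reserve blocks of sizes $d_j=\lfloor\gamma d/[2(j+1)^2]\rfloor$, for $j\ge0$. The main block will cancel the noise, and the reserve blocks will correct for curvature.

*Regular samples.* Let $\mathcal O$ be the open set of points $(u,h)$ near which $f$ is $C^2$ with $\nabla_hf\neq0$. Choose a compact set $\mathcal K\subset\mathcal O$ with $\pi(\mathcal K)>1-\gamma$. Choose $\ell>0$ such that the closed $4\ell$-neighborhood of $\mathcal K$ lies in $\mathcal O$, and $\nu$ varies there by at most $\gamma$ over distances $2\ell$.

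By the implicit function theorem, there is $K\ge2/\ell$ with the following property. If $(u,p)$ is within $3\ell$ of $\mathcal K$, and $v\perp\nu(u,p)$ has $|v|\le1/K$, then the level set through $p$ contains a point within $K|v|^2$ of $p+v$.

*Warm start.* Run the algorithm that reaches $\pi$ on $\lfloor\alpha_0N/k\rfloor$ columns of the main block, with all other weights zero. It returns points $p_1^\mu$ on the level sets. Call a sample *regular* if $(u^\mu,p_1^\mu)$ is within $\ell$ of $\mathcal K$. If the warm start is accurate enough, weak convergence shows that at most $2\gamma N$ samples are irregular, and that
$$
\frac1N\sum_{\mu\ \rm regular}\nu^\mu\nu^{\mu\top}\preceq\Big(\frac1k+C\gamma\Big)\mathbf 1 .
\tag{S16}
$$
Here $\nu^\mu$ may be evaluated at any point within $2\ell$ of $p_1^\mu$.

Apply the correction $p_1-h$ through reserve block $0$. Up to an error that vanishes in mean square, this gives $h=p_1+\eta_1$, where $\eta_1$ has independent Gaussian columns with some covariance $C_1$. We can make $\operatorname{tr}C_1$ as small as we wish by improving the warm start, without changing $\gamma$, $\ell$ or $K$.

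*Iteration.* Suppose that $h=p_j+\eta_j$, with $p_j$ on the level set. We define $\Phi_j$ and $p_{j+1}$ sample by sample.

- For an irregular sample, put $\Phi_j=-\eta_j$ and $p_{j+1}=p_j$.
- For a regular sample, put $\Phi_j=-\nu(\nu\cdot\eta_j)$, with $\nu$ evaluated at $p_j$. If $|\eta_j|\le1/(Kj^2)$, let $p_{j+1}$ be a point of the level set within $K|\eta_j|^2$ of $p_j+\eta_j+\Phi_j$. Otherwise let $p_{j+1}=p_j$.

In all cases $|p_{j+1}-p_j|\le\ell/j^2$. The points therefore stay within $2\ell$ of $p_1$, and Eq. (S16) continues to hold. The remainder $\Psi_j=p_{j+1}-p_j-\eta_j-\Phi_j$ satisfies $|\Psi_j|\le Kj^2|\eta_j|^2$.

In a single pass, apply $\Phi_j$ through the main block and $\Psi_j$ through reserve block $j$. Lemma 3 applies to both, because $\Phi_j$ is linear in $\eta_j$ and the reserve block is unused. The result is $h=p_{j+1}+\eta_{j+1}$, where the fresh noise has covariance $C_{j+1}$ with
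$$
\operatorname{tr}C_{j+1}=\frac{\sum_\mu|\Phi_j^\mu|^2}{\lfloor(1-\gamma)d\rfloor}+\frac{\sum_\mu|\Psi_j^\mu|^2}{d_j}.
$$
Put $t_j=\operatorname{tr}C_j$. The conditional law of large numbers, Eq. (S16), the Gaussian fourth moment and $N/d\to k/\alpha$ give
$$
t_{j+1}\le\frac{1+C\gamma}{\alpha}\,t_j+K'j^6t_j^2+o_{\mathbb P}(1).
\tag{S17}
$$

*Conclusion.* Choose $\gamma$ and $q$ such that $(1+C\gamma)/\alpha<q<1/\alpha'$. Then choose $t_*>0$ so small that
$$
K'j^6q^{j-1}t_*<q-\frac{1+C\gamma}{\alpha}\qquad\text{for all }j\ge1 .
$$
Finally, choose the warm start so that $t_1\le t_*$. It takes a fixed number $T_0$ of passes.

By induction in Eq. (S17), for each fixed $j$ we have $t_j\le t_*q^{j-1}$ with probability tending to one. The weights stay bounded by Lemma 3. Since $f$ is Lipschitz and $f(u,p_j)=y$, the training error after $T=T_0+j$ passes is at most $K''q^{j}+o_{\mathbb P}(1)$. This is below $(\alpha')^{-T}$ for all large $T$.

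Letting $\alpha'\uparrow\alpha$ gives $\tau\le1/\ln\alpha$, and Theorem 1 gives the reverse inequality. ∎
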